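\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\operatorname{poly}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Estimating the Margin of Victory in Polynomial Time:\\ One Third is the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The margin of victory $M$ of an election is the least number of votes whose alteration changes the outcome. Dey and Narahari gave polynomial time algorithms that estimate it within $cM+\eps n$ from a small sample of the $n$ votes. They achieve $c\le\frac13$ for every rule they study except Copeland$^\alpha$, where their $c$ tends to $1$ with the number $m$ of candidates.

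We achieve $c=\frac13$ for Copeland$^\alpha$ in polynomial time, from a smaller sample, whenever the electorate is at least as large as their sample. Under the randomized Satisfiability Hypothesis, we prove that no smaller constant is achievable in time polynomial in $m$, $n$ and $1/\eps$. We also determine the cost of going below one third. Every pair $(c,\eps)$ can be achieved with $O(\eps^{-2}\ln\frac{2m}{\delta})$ samples and failure probability $\delta$ in time $m^{O(\kappa)}\poly(\frac1\eps,\ln\frac2\delta)$, where $\kappa=\ln(2+c/\eps)/(c+\eps)^2$. Under the same hypothesis, $\kappa$ cannot be replaced by $\kappa^b$ for any $b<1$.
\end{abstract}

\section{Introduction}

A voting rule turns the rankings submitted by a group of agents into a set of winners. The winners alone do not tell us whether the decision was close. The usual measure of closeness is the {\em margin of victory}, which counts how many votes an adversary would have to rewrite to obtain a different set of winners.

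\subsection{Motivation}

The margin governs how many ballots an audit must inspect~\cite{stark}, how many voters a poll must contact~\cite{bd}, and whether a winner can be published both privately and accurately~\cite{hmsv}. A pollster never sees all the votes, so it is useful to estimate the margin itself from a sample. Dey and Narahari~\cite{dn} began the study of this task. They stress that their estimators run in polynomial time even for maximin and Copeland$^\alpha$, whose exact margins are NP-hard to compute~\cite{xia}.

Their relative error is at most $\frac13$ for scoring rules, approval, Bucklin and maximin. For Copeland$^\alpha$ it is $1-\Theta(1/\log m)$, which locates the margin only within a factor of order $\log m$. They point out this weakness and identify the obstacle: no efficiently computable quantity was known to track the Copeland$^\alpha$ margin more closely. We ask how accurate an efficient estimator for this rule can be.

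\subsection{Our Contributions}

Throughout, an election has $n$ votes, $m\ge2$ candidates and margin of victory $M$.

\begin{definition}[$(c,\eps,\delta)$--MoV \cite{dn}]
Given access to the votes of an election, output a number $\bar M$ such that $|\bar M-M|\le cM+\eps n$ with probability at least $1-\delta$.
\end{definition}

Table~\ref{tab} lists our results. They are stated in terms of
\[
\kappa=\kappa(c,\eps)=\frac{\ln(2+c/\eps)}{(c+\eps)^2}.
\]
As $\eps\to0$, this is $\Theta(\ln\frac1\eps)$ for fixed $c>0$ and $\Theta(\eps^{-2})$ for $c=0$.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}\hline
\textbf{Relative error} & \textbf{Samples} & \textbf{Exponent of $m$ in the time} & \textbf{Lower bound on the exponent}\\\hline\hline
$c=1-\Theta(\frac1{\log m})$ & $\frac{96}{\eps^2}\ln\frac{2m}\delta$ & $O(1)$ \cite{dn} & \\\hline
$c=\frac13$ $^\dagger$ & $\lceil\frac{5}{\eps^2}\ln\frac{m}\delta\rceil$ & $2+o(1)$ [Theorem~\ref{thm:third}] & \\\hline
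fixed $c\in(0,\frac13)$ & $O(\frac1{\eps^2}\ln\frac{2m}\delta)$ & $O(\ln\frac1\eps)$ [Theorem~\ref{thm:scheme}] & $(\ln\frac1\eps)^{1-o(1)}$ [Corollary~\ref{cor:lb}]\\\hline
$c=0$ & $O(\frac1{\eps^2}\ln\frac{2m}\delta)$ & $O(\eps^{-2})$ [Theorem~\ref{thm:scheme}] & $\eps^{-2+o(1)}$ [Corollary~\ref{cor:lb}]\\\hline
\end{tabular}
\caption{The $(c,\eps,\delta)$--MoV problem for Copeland$^\alpha$, for any $\alpha\in[0,1]$. The lower bounds assume the randomized Satisfiability Hypothesis and treat $\eps$ as part of the input. $^\dagger$For $n\ge96\eps^{-2}\ln(2m)$.}
\label{tab}
\end{table}

\begin{itemize}
\item We solve $(\frac13,\eps,\delta)$--MoV for Copeland$^\alpha$ in time $O(m^2\eps^{-2}\ln\frac m\delta)$ (Theorem~\ref{thm:third}). We need $n\ge96\eps^{-2}\ln(2m)$, which holds whenever the algorithm of~\cite{dn} draws no more samples than there are voters. Some such condition is unavoidable: without one, every constant $c<1$ is W[1]-hard (Theorem~\ref{thm:small}).
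\item We show that, under the randomized Satisfiability Hypothesis, no constant $c<\frac13$ is achievable in polynomial time, even by an algorithm that reads every vote (Corollary~\ref{cor:lb}).
\item For all $c$, $\eps$ and $n$, we give an algorithm whose running time has exponent $O(\kappa)$ (Theorem~\ref{thm:scheme}). Under the same hypothesis, this exponent is optimal below one third up to a factor $\kappa^{o(1)}$ (Corollary~\ref{cor:lb}).
\end{itemize}

Thus, for electorates larger than the sample, the main result of~\cite{dn} holds with $c=\frac13$ for all the rules treated there, and $\frac13$ is conditionally the least constant for which it does.

\subsection{Related Work and Discussion}

The closest work is~\cite{dn}; see also the journal article of Bhattacharyya and Dey~\cite{bd}. The Copeland$^\alpha$ estimator of~\cite{dn} uses the {\em relative margin} of Xia~\cite{xia}, who proved that it approximates $M$ within a factor $O(\log m)$. We know of no better published polynomial time guarantee. Our quantity $\Gamma$ is a normalized variant of Xia's. What is new is the analysis: Lemma~\ref{lem:round} shows that its ratio is $2+o(1)$ once $M/\log m\to\infty$. The proof uses randomized rounding~\cite{rt}. Linear programs have been applied to other manipulation and bribery problems in~\cite{khh,fms,kmvs}, and~\cite{fms} also proves inapproximability of Copeland shift bribery, a different problem.

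Our reductions belong to the birthday repetition method of Aaronson, Impagliazzo and Moshkovitz~\cite{aim}. The nearest application is by Castiglioni, Celli and Gatti~\cite{ccg}. They give quasi-polynomial upper and conditional lower bounds for nearly satisfying as many linear inequalities over a simplex as possible, a problem from~\cite{cheng}. Their hardness holds for some small constant error. We need the exact factor $2$ and the dependence on the error, and our inequalities must arise from majority contests. We borrow three further ideas. Testing all subsets to spread out a distribution is the role of Alth\"ofer's game in~\cite{bpr}. Bounding common neighbourhoods of partial assignments is central to~\cite{man}. The majority encoding in Lemma~\ref{lem:fine} is the classical random access code of~\cite{almo}. On the algorithmic side, Lemma~\ref{lem:scheme} uses the multiplicative weights argument of Hardt and Rothblum~\cite{hr}.

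Our running time bounds rest on the Satisfiability Hypothesis of Stearns and Hunt~\cite{sh}. We assume neither the Exponential Time Hypothesis nor its gap version. See~\cite{mit} for the use of the Satisfiability Hypothesis in their place, including its combination with Dinur's PCP theorem.

\textbf{Organization.} Section~\ref{sec:prelim} fixes notation and quotes the tools we use. Section~\ref{sec:lb} proves the lower bounds, Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:con} lists open questions. Sections~\ref{sec:lb} and~\ref{sec:alg} can be read independently.

\section{Preliminaries}\label{sec:prelim}

A {\em profile} $P$ is a list of rankings of the candidates, called votes. We also view $P$ as the uniform distribution on its votes, and write $P(A)$ and $\E_P$ accordingly. A {\em contest} is an ordered pair $e=(a,b)$ of distinct candidates. Let $A_e$ be the set of rankings that place $b$ above $a$. The {\em deficit} of $e$ is
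\[
d_P(e)=P(A_e)-\tfrac12 .
\]
Candidate $a$ beats $b$ if $d_P(e)<0$ and ties with $b$ if $d_P(e)=0$.

\textbf{Copeland$^\alpha$:} Fix $\alpha\in[0,1]$. The score $s(a)$ is the number of candidates that $a$ beats plus $\alpha$ times the number with which it ties. The set of candidates of highest score is denoted by $W(P)$.

\begin{definition}
The margin of victory $M$ of $P$ is the least number of votes that must be replaced to obtain a profile $P'$ with $W(P')\ne W(P)$.
\end{definition}

This is the definition of~\cite{dn}, and it allows several winners. We take $c\in[0,1)$ and $\eps,\delta\in(0,1)$ to be rational. Running times suppress factors polynomial in their bit lengths and in $\log n$. An algorithm may inspect any vote, and its sample complexity is the number of inspections. We write $t_+=\max\{t,0\}$, $x(A)=\sum_{v\in A}x(v)$, and
\[
\lambda=c+\eps,\qquad L=\ln(2m).
\]

\subsection{Concentration Bounds}

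\begin{theorem}[Hoeffding, Bernstein; see \cite{blm}]\label{thm:conc}
Let $S$ be a sum of $\ell$ independent random variables with values in $[0,1]$, and let $u>0$. Each of $\Pr[S\ge\E S+u]$ and $\Pr[S\le\E S-u]$ is at most
\[
\min\left\{\exp\left(-\frac{2u^2}{\ell}\right),\ \exp\left(-\frac{u^2}{2\E S+2u/3}\right)\right\}.
\]
\end{theorem}

\subsection{The Satisfiability Hypothesis}

The {\em randomized Satisfiability Hypothesis} states that, for every $b<1$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $N$ clauses in time $2^{O(N^b)}$.

\begin{theorem}[Dinur \cite{dinur}; in this form, {\cite[Theorem 1]{ccg}}]\label{thm:pcp}
There are constants $\gamma\in(0,1)$ and $D$ and a polynomial time map from 3-CNF formulas with $N$ clauses to 3-CNF formulas with $N\log^{O(1)}N$ clauses, with the following properties. Every output clause has three distinct variables, and every variable occurs in at most $D$ clauses. If the input is satisfiable, so is the output. Otherwise every assignment violates at least a $\gamma$ fraction of the output clauses.
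\end{theorem}

By adding clauses on fresh variables and decreasing $\gamma$ by a constant factor, we may assume that the output has $q^2$ clauses for a prime $q$. We call it a {\em gap formula of order $q$}, and always assume that $q$ is sufficiently large.

\section{Running Time Lower Bounds}\label{sec:lb}

We first show that the margin of victory expresses a covering problem. We then give two reductions to that problem, one with a gap close to $2$ and one with a gap close to $1$.

\subsection{From Covering to Elections}

A {\em covering instance} consists of a finite set $V$ of items, a list $B_1,\dots,B_F$ of subsets of size more than $|V|/2$, and an integer quota $K\ge2$. The {\em demand} of $B_i$ is $|B_i|-|V|/2$. A function $x:V\to[0,1]$ {\em meets} $B_i$ if $x(B_i)$ is at least this demand. It is a {\em solution} if it meets at least $K$ sets in the list, and its {\em cost} is $x(V)/|V|$.

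\begin{lemma}\label{lem:election}
Given a covering instance and an integer $R\ge1$, one can construct in time $\poly(m,n)$ an election with $m=F+3K-2$ and $n=3R|V|$ such that the following hold.
\begin{enumerate}
\item[(i)] If there is a $0/1$ solution of cost $\mu$, then $M\le\mu n+|V|$. If also $|V|$ is odd, then $M\le\mu n$.
\item[(ii)] If $M<n/6$, then there is a solution of cost $M/n$ that is nonzero on at most $M$ items.
\end{enumerate}
\end{lemma}

\begin{proof}
The candidates are $w,y_1,\dots,y_F$ and three groups $G_0,G_1,G_2$ of size $K-1$, each with a fixed internal order. For an item $v$, put $I_v=\{y_i:v\in B_i\}$ and $O_v=\{y_i:v\notin B_i\}$, each ordered arbitrarily. Item $v$ contributes $R$ copies of each of the votes
\begin{gather*}
G_0\succ G_1\succ G_2\succ O_v\succ w\succ I_v,\\
O_v\succ w\succ G_1\succ G_2\succ G_0\succ I_v,\qquad
O_v\succ w\succ G_2\succ G_0\succ G_1\succ I_v .
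\end{gather*}
The following comparisons are each supported by at least $2n/3$ votes: $w$ over any group member, any group member over any $y_i$, $G_j$ over $G_{j+1\bmod 3}$, and the order inside each group. While they stand, the top member of each group scores $F+2K-3$, and no candidate other than $w$ scores more. Exactly $3R|B_i|>n/2$ votes prefer $w$ to $y_i$. So $w$ is the unique winner, with score $F+3K-3$.

For (i), move $w$ to the bottom of all votes of the items in the solution. For each set $B_i$ that is met, at most $n/2$ votes now prefer $w$ to $y_i$. Equality is impossible if $|V|$ is odd. If $|V|$ is even, remove any equalities by also moving $w$ to the bottom of one vote of every other item. Now $w$ loses to at least $K$ candidates and scores at most $F+2K-3$. No other score has fallen, so $w$ is no longer the unique winner.

For (ii), take $M$ replacements that change the outcome, and let $x(v)$ be the fraction of the votes of $v$ that are replaced. The comparisons listed above survive, since $M<n/6$. Hence $w$ fails to beat at least $K$ of the $y_i$. For each of these, $3R\,x(B_i)\ge3R|B_i|-n/2$, which says that $x$ meets $B_i$.
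\end{proof}

We will describe instances by $F_1$ {\em mandatory} sets, all of which must be met, and $F_0$ {\em optional} sets, of which $K_0$ must be met. To put such an instance in the form above, list each mandatory set $F_0+1$ times and take $K=K_0+(F_0+1)F_1$.

\subsection{Two Reductions from Satisfiability}

Arrange the clauses of a gap formula in an array $(\phi_{a,b})_{a,b\in\mathbb Z_q}$. A {\em selection} chooses one clause from each row, together with one of the seven satisfying assignments of that clause. There are $(7q)^q$ selections. An assignment satisfying the formula agrees with exactly $q^q$ of them. Put $\vartheta=\gamma/(8\ln(28/\gamma))$.

\begin{lemma}\label{lem:count}
Suppose the gap formula is unsatisfiable. Let $\pi$ be an assignment and $U$ a set of at most $\gamma q^2/14$ clauses. Call a choice of a clause and a satisfying assignment of it {\em deviant} if the clause is outside $U$ and the assignment disagrees with $\pi$. Then at most $e^{-\gamma q/8}q^q$ selections make at most $\vartheta q$ deviant choices.
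\end{lemma}

\begin{proof}
Give weight $\gamma/28$ to each deviant choice and weight $1$ to every other choice. The total weight is at most
\[
(1-\gamma)q^2+7|U|+7q^2\cdot\frac\gamma{28}\le\left(1-\frac\gamma4\right)q^2 .
\]
Let the weight of a selection be the product of the weights of its choices. The sum of these products is the product of the $q$ row totals, which is at most $e^{-\gamma q/4}q^q$ by the AM--GM inequality. Each selection being counted has weight at least $(\gamma/28)^{\vartheta q}=e^{-\gamma q/8}$.
\end{proof}

\begin{lemma}\label{lem:two}
Fix an integer $g\ge4$. From a gap formula of order $q$ one can construct, in time $2^{O(q\log q)}$, a covering instance and a number $\mu$ with $2^{-O(q)}\le\mu\le\frac1{14}$ such that the following hold. If the formula is satisfiable, there is a $0/1$ solution of cost $\mu$. Otherwise every solution costs more than $(2-3/g)\mu$.
\end{lemma}

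\begin{proof}
Put
\[
\varrho=\min\left\{\frac1{2g},\frac{\gamma}{16\ln(4g)}\right\},\qquad r=\lfloor\varrho q\rfloor,\qquad H=2gr\le q,\qquad t=\left\lceil\frac{28}{\gamma\varrho}\right\rceil .
\]
For each {\em position} $j\in\{0,\dots,H-1\}$, let $\Phi_j$ consist of the $tq$ clauses $\phi_{a,b}$ with $(aj+b)\bmod q\in\{0,\dots,t-1\}$. A random clause belongs to each $\Phi_j$ with probability $t/q$, and these events are pairwise independent. By Chebyshev's inequality,
\begin{equation}\label{eq:cover}
\text{any $r$ of the sets $\Phi_j$ cover all but a fraction }\frac{q}{rt}\le\frac\gamma{14}\text{ of the clauses.}
\end{equation}

{\em Construction.} Let $X_j$ be the set of variables of $\Phi_j$, padded with fresh variables to size $3tq$, and let $N=2^{3tq}$. Let $\Omega$ consist of the $HN$ pairs $(j,\omega)$, where $\omega$ is an assignment to $X_j$. Let $\Omega'$ consist of $HN$ further items, split into $g$ parts of size $2rN$. Take $V=\Omega\cup\Omega'$ and $\mu=H/|V|=1/(2N)$. For a set $J$ of positions, let $\Omega_J$ be the set of items of $\Omega$ whose position is {\em not} in $J$.
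\begin{itemize}
\item For each $J$ of size $r$ and each part of $\Omega'$, there is a mandatory set. It consists of $\Omega_J$ and $rN+H-r\le2rN$ items of that part. Its demand is $H-r$.
\item For each selection $\sigma$ that gives no variable two different values, there is an optional set $B_\sigma$. It contains the items of $\Omega$ that agree with $\sigma$ on all shared variables. There is at least one such item at each position, so we can pad the set from $\Omega'$ to size $HN+H$. Its demand is $H$.
\end{itemize}
We require $q^q$ optional sets to be met.

{\em Satisfiable formulas.} Extend a satisfying assignment to the fresh variables and take the $H$ items that are its restrictions. They meet every mandatory set, and also the sets of the $q^q$ selections that agree with the assignment.

{\em Unsatisfiable formulas.} Suppose $x$ is a solution with $x(V)\le(2-3/g)H=2H-6r$. Some part of $\Omega'$ has mass at most $2H/g=4r$. The mandatory sets using this part give $x(\Omega_J)\ge H-5r$ whenever $|J|\le r$. So for every $B_\sigma$ that is met and every such $J$,
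\[
x(B_\sigma\cap\Omega_J)\ge H+(H-5r)-(2H-6r)=r .
\]
Also $x(\Omega_J)\le2H=4gr$. By averaging, for any family of met optional sets, some item of $\Omega_J$ lies in at least a $1/(4g)$ fraction of the family.

Start with all met optional sets and $J=\emptyset$. Choose such an item, discard the sets that do not contain it, and add its position to $J$. After $r$ steps we have $r$ items at distinct positions, and at least $(4g)^{-r}q^q\ge e^{-\gamma q/16}q^q$ selections that agree with all of them.

Let $\pi$ give each variable its value in the first chosen item that assigns it, and an arbitrary value if there is none. Let $U$ be the set of clauses outside $\bigcup_{j\in J}\Phi_j$. The surviving selections make no deviant choices. By~\eqref{eq:cover} and Lemma~\ref{lem:count}, there are at most $e^{-\gamma q/8}q^q$ of them, a contradiction.
\end{proof}

In Lemma~\ref{lem:two} the cost $\mu$ is exponentially small. The next reduction trades a smaller gap for a larger cost. A solution will now record each truth value as a slight bias.

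\begin{lemma}\label{lem:fine}
There is a constant $\beta\in(0,1)$ with the following property. Let $k,h\ge3$ be integers with $h$ odd and $kh\ge q$, and put $\mu=1/(2^{k+1}-2)$. From a gap formula of order $q$ one can construct, in time $2^{O(kh+q\log q)}$, a covering instance such that the following hold. If the formula is satisfiable, there is a $0/1$ solution of cost $\mu$. Otherwise every solution costs more than $(1+\beta/\sqrt h)\mu$.
\end{lemma}

\begin{proof}
Write truth values as $\pm1$. Put
\[
\eta=\min\left\{\frac\vartheta4,\frac{\gamma}{56D^2}\right\},\qquad\beta=\frac\eta9,\qquad\theta=2^{1-h}\binom{h-1}{(h-1)/2},\qquad\zeta=\frac{\eta\theta}6 .
\]
If $h$ independent uniform signs are conditioned on having positive sum, each has mean $\theta$. The standard estimate of the central binomial coefficient gives $1/\sqrt{2h}\le\theta\le\frac12$. Hence $\zeta\ge\beta/\sqrt h$.

{\em Items.} There are $3q$ {\em blocks} $u=(j,i)$, with $j\in\mathbb Z_q$ and $i\in\{1,2,3\}$. The {\em coordinates} of block $u$ are the pairs $(u,v)$ such that $v$ is the $i$th variable of some clause in row $j$. Pad these at most $q$ variables with fresh ones to a set $X_u$ of size $kh$, and split $X_u$ into $k$ groups of size $h$. Let $\Omega$ consist of all triples $(u,\omega,s)$ with $\omega\in\{\pm1\}^{X_u}$ and $s\in\{\pm1\}$. Put $S=2^{-k}|\Omega|$ and $S_0=S/(3q)$. Let $\Omega'$ consist of $|\Omega|-2S$ further items, and take $V=\Omega\cup\Omega'$. Then $S/|V|=\mu$. To each $x:V\to[0,1]$ we associate the vector $f$, indexed by coordinates, with
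\[
f_{u,v}=\frac1{\theta S_0}\sum_{\omega,s}x(u,\omega,s)\,\omega_v .
\]
For an assignment $\pi$, extended to the fresh variables, let $x_\pi$ be the indicator of the triples in which $\omega$ agrees with $\pi$ on a majority of every group. It selects $S_0$ items in each block and has $f_{u,v}=\pi(v)$. Since $x_\pi$ does not depend on $s$, this also shows that $S_0$ and $\theta S_0$ are even integers.

{\em Encoding inequalities.} A {\em pattern} is a vector $a$ with entries in $\{0,\pm1\}$, indexed by coordinates, with at most one nonzero entry per block. Define $\chi_a^+,\chi_a^-:\Omega\to\{\pm1\}$ by
\[
\chi_a^{\pm}(u,\omega,s)=\begin{cases}a_{u,v}\,\omega_v&\text{if $a_{u,v}\ne0$ for some $v$},\\ \pm s&\text{if $a$ vanishes on block $u$}.\end{cases}
\]
Each equals $1$ on exactly half of $\Omega$. For every $x$, the average of the two sums $\sum_\Omega x\chi_a^\pm$ is $\theta S_0\langle a,f\rangle$. For $x=x_\pi$ the two sums are equal.

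Let $\tau$ be an integer with $|\tau|\le3q$. Then $d=(S+\theta S_0\tau)/2$ is an integer in $(0,S]$. We encode the inequality $\langle a,f\rangle\ge\tau$ by the two sets $\{\chi_a^\pm=1\}$, each padded with $|\Omega|/2-S+d\le|\Omega'|$ items of $\Omega'$ so that its demand is $d$. If $a$ is nonzero in every block, then $\chi_a^+=\chi_a^-$ and we use just one set. Note that $x_\pi$ meets these sets exactly when its vector $f$ satisfies the inequality.

{\em Construction.} The instance has the following sets.
\begin{itemize}
\item The set $\Omega$ is mandatory. Its demand is $S$.
\item For each of the at most $(2q+1)^{3q}$ patterns $a$, the sets encoding the following inequality are mandatory:
\begin{equation}\label{eq:valid}
\langle a,f\rangle\ge-\sum_v\Bigl|\sum_u a_{u,v}\Bigr| .
\end{equation}
\item For a selection $\sigma$, define the pattern $a^\sigma$ as follows. Its nonzero entry in block $(j,i)$ is at the $i$th variable of the clause chosen in row $j$, and equals the value chosen there for that variable. The set encoding $\langle a^\sigma,f\rangle\ge3q$ is optional.
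\end{itemize}
We require $q^q$ optional sets to be met.

{\em Satisfiable formulas.} Every $x_\pi$ has cost $\mu$ and meets all mandatory sets. If $\pi$ satisfies the formula, then $x_\pi$ also meets the sets of the $q^q$ selections that agree with $\pi$.

{\em Unsatisfiable formulas.} Suppose $x$ is a solution with $x(V)\le(1+\zeta)S$. Since $x(\Omega)\ge S$, we have $x(\Omega')\le\zeta S$. If $x$ meets the set built from $\chi$ with demand $d$, then
\[
\sum_\Omega x\chi\ge2\bigl(d-x(\Omega')\bigr)-x(\Omega)\ge2d-S-2\zeta S=\theta S_0(\tau-\eta q).
\]
Thus every inequality whose sets are met holds up to an additive error $\eta q$.

Call two coordinates {\em twins} if they carry the same variable. The twin pairs form a loopless multigraph on the blocks, of degree at most $Dq$. Greedy edge colouring splits it into at most $2Dq$ matchings. For one matching, give the two members $o,o'$ of each pair opposite signs, so that the resulting pattern has $\langle a,f\rangle=-\sum|f_o-f_{o'}|$. The right side of~\eqref{eq:valid} is then zero, so this sum of absolute differences is at most $\eta q$. Over all twin pairs, it is at most $2D\eta q^2$.

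Call a variable {\em unstable} if the values of $f$ at two of its coordinates differ by at least $\frac12$. There are at most $4D\eta q^2$ unstable variables. Hence the set $U$ of clauses containing one has size at most $4D^2\eta q^2\le\gamma q^2/14$. Let $\pi(v)$ be the sign of $f$ at one fixed coordinate of $v$, with zero counted as positive.

Consider a selection $\sigma$ whose set is met, and let $z_u$ be the contribution of block $u$ to $\langle a^\sigma,f\rangle$. Then $\sum_u(1-z_u)\le\eta q$. Applying~\eqref{eq:valid} to the restriction of $-a^\sigma$ to the blocks with $z_u>1$ gives $\sum_u(z_u-1)_+\le\eta q$. Therefore $\sum_u(1-z_u)_+\le2\eta q$, and at most $4\eta q\le\vartheta q$ blocks have $z_u<\frac12$. In every other block, the selected variable is either unstable or receives the same value from $\sigma$ and $\pi$. So $\sigma$ makes at most $\vartheta q$ deviant choices. By Lemma~\ref{lem:count}, fewer than $q^q$ optional sets are met, a contradiction.
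\end{proof}

\subsection{Hardness Below One Third}

The two reductions combine into the following unconditional statement.

\begin{theorem}\label{thm:red}
For every $c_0\in[0,\frac13)$ there is a constant $C_0\ge1$ with the following property. Suppose we are given a gap formula of order $q$ and parameters $c\le c_0$ and $\eps$ with $\kappa(c,\eps)\ge C_0q$. Then in time $2^{O(\kappa\log\kappa)}$ we can construct a Copeland$^\alpha$ election with $n\ge300\eps^{-2}L$, such that any estimate of $M$ within $cM+\eps n$ decides whether the formula is satisfiable.
\end{theorem}

\begin{proof}
Suppose Lemma~\ref{lem:two} or Lemma~\ref{lem:fine} supplies an instance with parameter $\mu\le\frac1{14}$ and gap factor $\rho\in(1,2]$. Apply Lemma~\ref{lem:election} with $R=\lceil100\eps^{-2}L\rceil$. If the formula is satisfiable, then $M\le(\mu+\eps)n$, and the estimate is at most $((1+c)\mu+3\eps)n$. Otherwise $M>\rho\mu n$, because $\rho\mu<\frac16$, and the estimate exceeds $((1-c)\rho\mu-\eps)n$. So it suffices to arrange that
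\begin{equation}\label{eq:sep}
\bigl((1-c)\rho-1-c\bigr)\mu\ge4\eps .
\end{equation}
Put $\lambda_0=\beta/(131\sqrt3)$.

If $\lambda\le\lambda_0$, let $k=\lceil\log_2(\lambda/\eps)\rceil+3$, and let $h\ge3$ be the largest odd integer not exceeding $(\beta/(131\lambda))^2$. Then $kh=\Theta(\kappa)$, so $kh\ge q$ if $C_0$ is large. Lemma~\ref{lem:fine} gives $\rho-1\ge131\lambda$ and $\mu\ge\eps/(32\lambda)$. The left side of~\eqref{eq:sep} is at least $(131\lambda-3c)\mu\ge4\eps$.

If $\lambda>\lambda_0$, then $\kappa\le\lambda_0^{-2}\ln(3/\eps)$, so $\eps\le3\exp(-\lambda_0^2C_0q)$. Since $c_0<\frac13$, we can fix $g\ge4$ with $(1-c_0)(2-3/g)>1+c_0$. With Lemma~\ref{lem:two}, the left side of~\eqref{eq:sep} is at least $2^{-O(q)}$, where the implied constant does not depend on $C_0$. Hence~\eqref{eq:sep} holds if $C_0$ is large.

Finally, $\ln(1/\eps)=\ln(\lambda/\eps)+\ln(1/\lambda)=O(\kappa)$. So in both cases the construction takes time $2^{O(\kappa\log\kappa)}$.
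\end{proof}

\begin{corollary}\label{cor:lb}
Assume the randomized Satisfiability Hypothesis. Fix rationals $c_0\in[0,\frac13)$, $p\in[0,1]$ and $b\in[0,1)$, and put $c=c_0\eps^p$. No algorithm that receives $\eps$ as input solves $(c,\eps,\frac14)$--MoV for Copeland$^\alpha$ in time $(mn/\eps)^{O(\kappa^b)}$, even if $n\ge300\eps^{-2}L$ is promised. In particular, no constant $c<\frac13$ is achievable in time $\poly(m,n,1/\eps)$.
\end{corollary}

\begin{proof}
Convert a formula with $N$ clauses into a gap formula of order $q=\sqrt N\log^{O(1)}N$. Let $\eps$ run through the powers of $2^{-p'}$, where $p'$ is the denominator of $p$, so that $c$ is rational. Along this sequence $\kappa$ tends to infinity, and consecutive values have bounded ratio. We can therefore choose $\eps$ with $C_0q\le\kappa=O(q)$. On the election of Theorem~\ref{thm:red}, the supposed algorithm decides satisfiability with error at most $\frac14$ in time $2^{O(q^{1+b}\log q)}$. As $(1+b)/2<1$, this contradicts the hypothesis. The last assertion is the case $p=b=0$.
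\end{proof}

\subsection{Small Electorates}

We next explain why our polynomial time algorithm needs a condition on $n$. Chen and Lin~\cite{cl} proved that, for every constant $g$, it is W[1]-hard with parameter $k$ to distinguish graphs with a dominating set of size at most $k$ from graphs with none of size at most $gk$; see also~\cite{klm}.

\begin{theorem}\label{thm:small}
Fix $c<1$. If $(c,\eps,\frac14)$--MoV for Copeland$^\alpha$ can be solved on all elections in time $\poly(m,n,1/\eps)$, then every problem in W[1] has a randomized fixed-parameter algorithm.
\end{theorem}

\begin{proof}
Take a graph with $N$ vertices, and put $g=\lceil8/(1-c)\rceil$ and $t=gk$. The items are the vertices together with $2t+1$ groups of $N+1$ further items. Thus $|V|$ is odd and $(|V|+1)/2=(t+1)(N+1)$. For each vertex and each choice of $t+1$ groups, form a set by padding the closed neighbourhood of the vertex to size $(|V|+1)/2$ with items of those groups. Every demand is $\frac12$. Require all sets to be met, and apply Lemma~\ref{lem:election} with $R=1$. The election has size $2^{O(k)}\poly(N)$.

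A dominating set of size at most $k$ gives $M\le3k$. Conversely, suppose $M\le t$. Since $t<n/6$, some solution is supported on at most $t$ items. Its support avoids $t+1$ groups, so it must intersect every closed neighbourhood. It therefore contains a dominating set of size at most $t$. With $\eps=1/n$, the estimate is at most $6k+1\le7k$ for yes instances and exceeds $(1-c)gk-1\ge7k$ for no instances.
\end{proof}

\section{Sampling Based Algorithms}\label{sec:alg}

We compare $M/n$ with two quantities, both of which are stable under sampling. The first is easy to compute but loses a factor of $2$. The second is a fractional version of the margin, which is more accurate but takes longer to approximate.

\subsection{Two Proxies for the Margin}

For distinct candidates $w,z$, let $E_{wz}$ be the set of the $2m-3$ contests of the form $(z,b)$ or $(a,w)$. The {\em weight} of $Y\subseteq E_{wz}$ is its size, with $(z,w)$ counted twice if present. Let $W$ be a nonempty set of candidates. A {\em plan against $W$} is a triple $(w,z,Y)$ with $w\in W$, $z\ne w$ and $Y\subseteq E_{wz}$, where $Y$ has weight at least $m-1$ if $z\notin W$ and at least $m$ if $z\in W$. Plans exist, since $E_{wz}$ has weight $2m-2\ge m$.

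\begin{lemma}\label{lem:plan}
Let $P'$ be a profile. If $W(P')\ne W$, then some plan against $W$ has $d_{P'}(e)\le0$ for all $e\in Y$. If some plan against $W$ has $d_{P'}(e)<0$ for all $e\in Y$, then $W(P')\ne W$.
\end{lemma}

\begin{proof}
Take scores in $P'$. We have $W(P')\ne W$ if and only if there are $w\in W$ and $z\ne w$ with
\begin{equation}\label{eq:wit}
s(z)>s(w),\qquad\text{or}\qquad s(z)=s(w)\text{ and }z\notin W .
\end{equation}
Given such a pair, let $Y$ consist of the contests in $E_{wz}$ with nonpositive deficit. Then $s(z)\le|\{b:(z,b)\in Y\}|$ and $s(w)\ge m-1-|\{a:(a,w)\in Y\}|$. So the weight of $Y$ is at least $m-1+s(z)-s(w)$. Since the weight is an integer, $(w,z,Y)$ is a plan.

If instead a plan has only negative deficits, both score inequalities hold in the reverse direction. Then $s(z)-s(w)$ is at least the weight of $Y$ minus $(m-1)$, and~\eqref{eq:wit} follows.
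\end{proof}

For a set $Y$ of contests, consider the linear program
\[
\Lambda_Y(P)=\min\bigl\{\E_P\,x\ :\ \E_P[x\one_{A_e}]\ge d_P(e)\text{ for all }e\in Y\bigr\},
\]
where $x$ assigns a number in $[0,1]$ to each vote. The constraint for $e$ can also be written as $\E_P[(1-x)\one_{A_e}]\le\frac12$. Taking minima over all plans against $W(P)$, define
\[
\Gamma(P)=\min_{(w,z,Y)}\ \max_{e\in Y}\ d_P(e)_+,\qquad\Lambda(P)=\min_{(w,z,Y)}\Lambda_Y(P).
\]

\begin{lemma}\label{lem:round}
Every profile with $n$ votes satisfies
\[
\Gamma\le\Lambda\le2\Gamma\le1\qquad\text{and}\qquad n\Lambda\le M\le n\Lambda+3\sqrt{2Ln\Lambda}+14L .
\]
\end{lemma}

\begin{proof}
Every feasible $x$ has $\E_P\,x\ge d_P(e)_+$ for $e\in Y$, so $\Gamma\le\Lambda$. Deficits are at most $\frac12$, so $2\Gamma\le1$. For a plan attaining $\Gamma$, the constant function $x=2\Gamma$ is feasible, because a contest with positive deficit has $P(A_e)>\frac12$. This gives $\Lambda\le2\Gamma$.

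Suppose that replacing $M$ votes gives $P'$ with $W(P')\ne W(P)$, and take the plan supplied by Lemma~\ref{lem:plan}. For each $e\in Y$, at most $n/2$ unreplaced votes lie in $A_e$. So the indicator of the replaced votes is feasible, and $n\Lambda\le M$.

For the last inequality, let $(w,z,Y)$ and $x$ attain $\Lambda$. Put $X=n\Lambda$ and $u=\sqrt{2LX}+14L/3$. We must show that $M\le X+3u$. As $M\le n$, we may assume that $p=2u/n<1$. Choose each vote $v$ independently with probability $p+(1-p)x(v)$. The expected number of chosen votes is at most $X+2u$. For $e\in Y$, the expected number of chosen votes in $A_e$ is at least
\[
pn\bigl(\tfrac12+d_P(e)\bigr)+(1-p)\,n\,d_P(e)=n\,d_P(e)+u .
\]
By Theorem~\ref{thm:conc}, each of these at most $2m-2$ counts deviates from its mean by $u$ or more in a specified direction with probability at most
\[
\exp\left(-\frac{u^2}{2X+14u/3}\right)\le e^{-L}=\frac1{2m}.
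\]
Hence some set of at most $X+3u$ votes contains more than $n\,d_P(e)$ votes from $A_e$ for every $e\in Y$. Replace these votes by a ranking with $z$ first and $w$ last. That ranking lies in no $A_e$ with $e\in E_{wz}$, so all deficits in $Y$ become negative. By Lemma~\ref{lem:plan}, the outcome changes.
\end{proof}

We now compare two profiles $P$ and $Q$ on the same candidates. For a nonnegative vector $y$ indexed by contests, put $\psi_y=\min\{1,\sum_ey_e\one_{A_e}\}$. Define
\[
Z_1=\max_e|P(A_e)-Q(A_e)|,\qquad Z_2=\sup_{\|y\|_1\le2}|\E_P\psi_y-\E_Q\psi_y| .
\]
Taking $y$ to be a unit vector shows that $Z_1\le Z_2$.

\begin{lemma}\label{lem:stable}
We have $|\Gamma(P)-\Gamma(Q)|\le Z_1$ and $|\Lambda(P)-\Lambda(Q)|\le2Z_2$. If $Q$ consists of $\ell$ independent uniform samples from $P$, then with probability at least $1-\delta$,
\[
Z_2\le8\sqrt{\frac{2\ln(2m^2)}{\ell}}+\sqrt{\frac{\ln(1/\delta)}{2\ell}} .
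\]
\end{lemma}

\begin{proof}
Suppose $W(P)\ne W(Q)$. By Lemma~\ref{lem:plan}, some plan against $W(P)$ has nonpositive deficits in $Q$, so $\Gamma(P)\le Z_1$. By symmetry, $\Gamma(Q)\le Z_1$. Both values of $\Lambda$ then lie in $[0,2Z_1]$, and the first two claims follow.

Suppose $W(P)=W(Q)$. The two profiles have the same plans, which gives the claim for $\Gamma$. Linear programming duality gives
\[
\Lambda_Y(P)=\max_{y}\ \min_x\Bigl(\E_P\Bigl[x+(1-x)\sum_ey_e\one_{A_e}\Bigr]-\tfrac12\|y\|_1\Bigr)=\max_{y}\Bigl(\E_P\psi_y-\tfrac12\|y\|_1\Bigr),
\]
where $y\ge0$ is supported on $Y$. Vectors with $\|y\|_1>2$ give negative values and can be omitted. The same formula holds for $Q$, so $|\Lambda_Y(P)-\Lambda_Y(Q)|\le Z_2$ for all $Y$ simultaneously.

For the last claim, let $v_1,\dots,v_\ell$ be the samples and let $r_1,\dots,r_\ell$ be independent uniform signs. Then
\begin{align*}
\E Z_2&\le\frac2\ell\,\E\sup_{\|y\|_1\le2}\Bigl|\sum_ir_i\psi_y(v_i)\Bigr|
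\le\frac4\ell\,\E\sup_{\|y\|_1\le2}\Bigl|\sum_ir_i\sum_ey_e\one_{A_e}(v_i)\Bigr|\\
&\le\frac8\ell\,\E\max_e\Bigl|\sum_ir_i\one_{A_e}(v_i)\Bigr|\le8\sqrt{\frac{2\ln(2m^2)}\ell}.
\end{align*}
The first step is symmetrization. The second is the contraction inequality~\cite[Theorem 4.12]{lt}: applying a $1$-Lipschitz function that fixes $0$ to every term increases such an expected supremum by a factor of at most $2$. The fourth is the sub-Gaussian maximal inequality for fewer than $m^2$ sums and their negatives~\cite{blm}. Finally, changing one sample changes $Z_2$ by at most $1/\ell$. So McDiarmid's inequality~\cite{blm} gives $\Pr[Z_2\ge\E Z_2+t]\le e^{-2\ell t^2}$.
\end{proof}

\subsection{Relative Error One Third}

\begin{theorem}\label{thm:third}
For Copeland$^\alpha$ elections with $n\ge96\eps^{-2}\ln(2m)$, the $(\frac13,\eps,\delta)$--MoV problem can be solved with $\ell=\lceil\frac5{\eps^2}\ln\frac m\delta\rceil$ samples in time $O(m^2\ell)$.
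\end{theorem}

\begin{proof}
Let $Q$ consist of $\ell$ independent uniform samples from the profile $P$, and output $\bar M=\frac43n\Gamma(Q)$.

The condition on $n$ gives $3\sqrt{2Ln}+14L\le\bigl(\frac3{\sqrt{48}}+\frac{14}{96}\bigr)\eps n\le0.6\eps n$. By Lemma~\ref{lem:round},
\[
n\Gamma(P)\le M\le2n\Gamma(P)+0.6\eps n .
\]
Theorem~\ref{thm:conc} and a union bound show that $Z_1>0.45\eps$ with probability at most $m^2\exp(-0.405\eps^2\ell)\le\delta$. Outside this event, Lemma~\ref{lem:stable} yields
\[
\bar M\le\tfrac43M+0.6\eps n\qquad\text{and}\qquad\bar M\ge\tfrac23(M-0.6\eps n)-0.6\eps n=\tfrac23M-\eps n .
\]

The deficits and $W(Q)$ can be computed in time $O(m^2\ell)$. Sort every row and every column of the matrix of deficits. For a pair $(w,z)$, the value of the best plan is the positive part of an order statistic of the two lists $(d_Q(z,b))_{b\ne z}$ and $(d_Q(a,w))_{a\ne w}$ taken together. Its rank is $m$ if $z\in W(Q)$ and $m-1$ otherwise. Binary search finds it in time $O(\log m)$. So the remaining work is $O(m^2\log m)=O(m^2\ell)$.
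\end{proof}

\subsection{Arbitrary Relative Error}

The difficulty in computing $\Lambda$ is that there are exponentially many plans. We generate a short list of plans that contains a nearly optimal one.

\begin{lemma}\label{lem:scheme}
Given a profile $Q$ with $\ell$ votes, one can deterministically compute, in time $m^{O(\kappa)}\poly(\ell,1/\eps)$, a number $\bar\Lambda$ with
\[
\Lambda(Q)\le\bar\Lambda\le\Lambda(Q)+\tfrac16\bigl(c\Lambda(Q)+\eps\bigr).
\]
\end{lemma}

\begin{proof}
Put $\xi=\lambda/100$, $\nu=\eps/\lambda$ and $T=2\xi^{-2}\ln(2+c/\eps)=O(\kappa)$. A sequence of contests $e_1,\dots,e_i$ defines a distribution $\pi$ on the votes of $Q$, with $\pi(v)$ proportional to $(1+\xi)^{|\{j:\,v\in A_{e_j}\}|}$.

The algorithm enumerates all sequences of length at most $T$, all multiples $\tilde\mu\in[0,2]$ of $\xi\nu=\eps/100$, and all pairs $w\in W(Q)$, $z\ne w$. For each choice it puts $\Delta=\xi(\tilde\mu+2\nu)$ and
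\[
Y=\bigl\{e\in E_{wz}:\ (\tilde\mu+\nu)\pi(A_e)-\nu Q(A_e)\ge d_Q(e)-\Delta\bigr\}.
\]
Whenever $(w,z,Y)$ is a plan against $W(Q)$, it solves the linear program $\Lambda_Y(Q)$. It returns the least value found. The running time is as stated, and every value found is at least $\Lambda(Q)$.

Let the plan $(w,z,Y^*)$ and the function $x^*$ attain $\mu=\Lambda(Q)$. Let $\pi^*$ be the distribution with density $(x^*+\nu)/(\mu+\nu)$ relative to $Q$. This density is at most $1+1/\nu=2+c/\eps$. So the relative entropy satisfies $\mathrm{KL}(\pi^*\|Q)\le\ln(2+c/\eps)$.

We claim that some enumerated $\pi$ satisfies $|\pi(A_e)-\pi^*(A_e)|\le\xi$ for all $e$. Start with the empty sequence, for which $\pi=Q$. If the condition fails, then $\pi^*(A_e)>\pi(A_e)+\xi$ for some $e$, since reversing a contest complements $A_e$. Appending $e$ decreases $\mathrm{KL}(\pi^*\|\pi)$ by
\[
\pi^*(A_e)\ln(1+\xi)-\ln\bigl(1+\xi\pi(A_e)\bigr)\ge\xi\bigl(\pi^*(A_e)-\pi(A_e)\bigr)-\frac{\xi^2}2\ge\frac{\xi^2}2 .
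\]
Relative entropy is nonnegative, so this happens at most $T$ times. The claim follows.

Take this $\pi$, the pair $(w,z)$, and the value $\tilde\mu\in[\mu,\mu+\xi\nu)$. Since $\E_Q[x^*\one_{A_e}]=(\mu+\nu)\pi^*(A_e)-\nu Q(A_e)$, every contest satisfies
\[
\bigl|(\tilde\mu+\nu)\pi(A_e)-\nu Q(A_e)-\E_Q[x^*\one_{A_e}]\bigr|\le\xi\nu+\xi(\mu+\nu)\le\Delta .
\]
This has two consequences. First, $Y\supseteq Y^*$, so $(w,z,Y)$ is a plan. Second, $\E_Q[(1-x^*)\one_{A_e}]\le\frac12+2\Delta$ for every $e\in Y$. Thus $x=1-(1-x^*)/(1+4\Delta)$ is feasible for $Y$, and $\Lambda_Y(Q)\le\mu+4\Delta$. Finally, $\Delta\le\xi(\mu+3\nu)\le(c\mu+4\eps)/100$, so $4\Delta\le(c\mu+\eps)/6$.
\end{proof}

\begin{theorem}\label{thm:scheme}
For every $c\in[0,1)$ and every number of voters, the $(c,\eps,\delta)$--MoV problem for Copeland$^\alpha$ can be solved with $O(\eps^{-2}\ln\frac{2m}\delta)$ samples in time $m^{O(\kappa)}\poly(\frac1\eps,\ln\frac2\delta)$.
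\end{theorem}

\begin{proof}
First suppose that $n\ge300\eps^{-2}L$. Lemma~\ref{lem:round} gives $M-\eps n/3\le n\Lambda(P)\le M$. By Lemma~\ref{lem:stable}, a sample $Q$ of the stated size has $|\Lambda(Q)-\Lambda(P)|\le\eps/6$ with probability at least $1-\delta$. Apply Lemma~\ref{lem:scheme} to $Q$ and output $n\bar\Lambda$. On this event,
\[
M-\frac{\eps n}2\le n\bar\Lambda\le\Bigl(1+\frac c6\Bigr)\Bigl(M+\frac{\eps n}6\Bigr)+\frac{\eps n}6\le(1+c)M+\eps n .
\]

Now suppose that $n<300\eps^{-2}L$. Read all the votes, which is within the sample bound, and put $t=\lceil300L/\lambda^2\rceil$. For every set of at most $t$ votes and every pair $(w,z)$, replace those votes by a ranking with $z$ first and $w$ last, and test whether the outcome changes. Among all replacements of a given set of votes, this one maximizes $s(z)$ and minimizes $s(w)$. By~\eqref{eq:wit}, the search therefore finds $M$ exactly if $M\le t$. The number of sets is at most $2^t$ if $n\le t$, and at most $(en/t)^t$ otherwise. Both bounds are at most $(e\lambda^2/\eps^2)^t=m^{O(\kappa)}$.

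If the search finds nothing, then $M>t$, so $L\le\lambda^2M/300$. Since $\lambda\le2$, Lemma~\ref{lem:round} gives
\[
0\le M-n\Lambda(P)\le3\sqrt{2LM}+14L\le\lambda M\le cM+\eps n .
\]
Apply Lemma~\ref{lem:scheme} to $P$ and output $n\bar\Lambda$. This lies between $n\Lambda(P)$ and $M+(cM+\eps n)/6$, so it has the required accuracy.
\end{proof}

\section{Conclusion}\label{sec:con}

For electorates of size at least $96\eps^{-2}\ln(2m)$, the Copeland$^\alpha$ margin of victory can be estimated with relative error $\frac13$ and additive error $\eps n$ in time nearly quadratic in $m$. A smaller relative error needs only a constant factor more samples, but under the randomized Satisfiability Hypothesis it needs superpolynomial time. Our bounds on the exponent differ by a factor $\kappa^{o(1)}$, and the lower bound lets $\eps$ shrink with the size of the election. The best exponent for each fixed $\eps$ remains open. It would also be interesting to know whether relative error $\frac13$ can be achieved in time subquadratic in $m$.

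\end{document}
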